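# Letting the iterates grow: geometric-mean rates for stochastic bilinear games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear game with a noisy payoff matrix, the two players generally face different noise levels $L_x$ and $L_y$. Existing guarantees for such games scale with the larger of the two. We show that on unconstrained domains the minimax rate against a fixed comparator, and for estimating the value of the game, scales with the geometric mean $\sqrt{L_xL_y}$. The stabilized descent-ascent method of Neu and Okolo (2024) attains this rate when run with a larger step size and weaker regularization than their analysis permits. Its iterates may then be much longer than the solution, and we prove that this is necessary. In particular, projected methods are polynomially suboptimal even when they know the correct radius. We also determine the minimax rate against data-dependent comparators, which depends on the rank of the game and can be strictly worse. For $m\times n$ games with independent entrywise noise, the optimal sample complexity scales with $\sqrt{mn}$ instead of $\max\{m,n\}$.

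## 1 Introduction

This paper concerns the unconstrained game $\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n}f(x,y)$ with
$$f(x,y)=x^\top My+b^\top x-c^\top y,$$
where the coefficients are observed through noisy samples. The noise in each player's gradient grows with the iterate of the opponent. The classical remedy is to project onto balls that contain a solution (Nemirovski et al., 2009). Neu and Okolo (2024) showed that a regularizer can replace the projection, so that one matches projected methods without knowing a radius. We ask whether projection is the right benchmark: *can an unconstrained method do better than every projected method, even one that is told the radius?*

The answer depends on a distinction that is usually suppressed. Suppose that the stochastic gradients satisfy
$$\mathbb E\|\tilde g_x\|^2\le L_x^2(1+\|y\|^2),\qquad \mathbb E\|\tilde g_y\|^2\le L_y^2(1+\|x\|^2),$$
with $L_x\le L_y$. The two constants can be far apart. Independent unit-variance noise on the entries of $M$ gives $L_x\approx\sqrt m$ and $L_y\approx\sqrt n$. Rescaling a variable does not remove the imbalance, because it multiplies both noise levels of $M$ by the same factor. Separate step sizes do not help the standard analysis either. Its bound at a comparator $(x,y)$ contains the terms
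$$\frac{\|y\|^2}{\eta_yT}+\eta_yL_y^2\|x\|^2\ \ge\ \frac{2L_y\|x\|\|y\|}{\sqrt T}.$$

We show that this dependence on $L_y$ can be avoided, and we find the optimal replacement. Suppose that a saddle point and the comparators have norm of order $D\ge1$. For large $T$, the minimax error is of order $\lambda D^2/\sqrt T$, with $\lambda$ as follows.

| Setting | Optimal $\lambda$ |
|---|---|
| Duality gap of methods whose output has norm $O(D)$ | $L_y$ |
| Duality gap at a fixed comparator, or value estimation | $\sqrt{L_xL_y}$ |
| Duality gap at data-dependent comparators, $\operatorname{rank}M\le r$ | $\sqrt{L_xL_y}+\min\{\sqrt r\,L_x,\ L_y\}$ |
| The same for $m\times n$ games with second moment at most $\kappa^2$ in every pair of directions | $\kappa\,(mn)^{1/4}$ |

All upper and lower bounds match up to universal constants. The upper bounds are attained by the algorithm of Neu and Okolo, with only its parameters changed. The lower bounds apply to arbitrary estimators that see the full sampled matrices.

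A game with a single row explains where the gain comes from. Solving it means solving one equation $\langle a,y\rangle+b=0$ from noisy copies of $a\in\mathbb R^n$. If $\|a\|\ll\sqrt{n/T}$, the sample mean $\hat a$ is almost orthogonal to $a$, and no estimate of the same length as the solution makes progress. However, a much longer multiple of $\hat a$ solves the equation, because its excess length lies in directions that the payoff ignores. Choosing the multiple only requires estimating $\|a\|^2$, which is possible once $\|a\|\gg n^{1/4}/\sqrt T$.

This scalar threshold is well known in signal detection (Ingster and Suslina, 2003) and in regression with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). In the latter setting it is attained by bias-corrected and jackknife estimators, which are related to the sample splitting of Angrist and Krueger (1995). Those works are the closest precedents for our rates, and our first lower bound adapts their weak-identification argument. Our upper bounds hold for arbitrary matrices and arbitrary noise with two moments. They assume nothing about singular values, and they come from a first-order method with no explicit bias correction.

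On the optimization side, Jacobsen and Cutkosky (2023) found a stabilization technique similar to that of Neu and Okolo. Later work obtained anytime and residual guarantees when the variance grows with the iterates (Alacaoglu, Malitsky and Wright, 2025; Alacaoglu and Kim, 2026; Alacaoglu, 2026). These results cover more general objectives than ours. They depend on the total squared norm or variance of the gradient estimates, and hence on $L_y$. Other results for stochastic bilinear games, such as those of Du et al. (2022), depend on the smallest singular value of $M$.

Our main tool is a change of potential. In place of the squared length of the iterates, we track the *overlap between two independent runs*, which can stay bounded while the length does not.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\otimes$ for the Kronecker product. The symbol $\asymp$ means equality up to universal constant factors.

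## 2 Preliminaries

We collect the coefficients in one matrix,
$$A=\begin{pmatrix}M&b\\-c^\top&0\end{pmatrix},\qquad f(x,y)=(x,1)^\top A\,(y,1).$$
The data are i.i.d. copies $\hat A(1),\dots,\hat A(T)$ of a random matrix $\hat A$ of the same block form, with mean $A$. The stochastic gradients are $\tilde g_x=\hat My+\hat b$ and $\tilde g_y=\hat M^\top x-\hat c$.

**Definition 2.1 (noise levels).** The game has noise levels $L_x,L_y,\kappa>0$ if, for all unit vectors $p$ and $q$,
$$\mathbb E\|\hat Aq\|^2\le L_x^2,\qquad \mathbb E\|\hat A^\top p\|^2\le L_y^2,\qquad \mathbb E(p^\top\hat Aq)^2\le\kappa^2 .$$
Its *overlap level* is $\ell=\|\mathbb E[\hat A\otimes\hat A]\|^{1/2}$.

This is the bilinear noise model of Neu and Okolo with the two constants kept apart, and with $\hat b,\hat c$ treated as an extra column and row. By symmetry we assume $L_x\le L_y$. One can always take $\kappa=L_x$.

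We always have $\ell\le\sqrt{L_xL_y}$ (Lemma C.2). The quantity $\ell$ is the operator Hilbert space norm of Pisier (1996), and this is the standard inequality comparing it with the row and column norms. It can be very loose. If $\|A\|\le1$ and one row and one column of an $n\times n$ game carry independent unit-variance noise, then $L_x$ and $L_y$ are both of order $\sqrt n$, while $\ell$ is of order $n^{1/4}$.

Write $z=(x,y)$ and
$$F(z)=Jz+h,\qquad J=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad h=(b,c).$$
Its sampled version is $\hat F(z)=(\tilde g_x,-\tilde g_y)$, and $\hat F_t$ denotes the one built from $\hat A(t)$. The *duality gap* of an output $\hat z=(\hat x,\hat y)$ at a comparator $u=(x,y)$ is $G(u)=f(\hat x,y)-f(x,\hat y)$. Since $J$ is skew-symmetric,
$$G(u)=\langle h,\hat z\rangle-\langle F(\hat z),u\rangle=\langle F(u),\hat z-u\rangle. \tag{1}$$
The saddle points are the zeros of $F$. If $z^*=(x^*,y^*)$ is one, the value of the game is $f^*=b^\top x^*$, and
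$$G(u)=\langle F(\hat z),z^*-u\rangle,\qquad G(x^*,0)=b^\top\hat x-f^*. \tag{2}$$

A comparator is *fixed* if it depends only on the game, and *adaptive* if it may also depend on the data. At a fixed comparator, the signed expectation $\mathbb EG(u)$ sees only the bias of $\hat z$. Our upper bounds therefore control the gap in mean square or in probability.

**Definition 2.2 (overlap norm).** For a square-integrable random vector $Z$ with an independent copy $Z'$, let
$$\|Z\|_{\rm ov}^2=\big(\mathbb E\langle Z,Z'\rangle^2\big)^{1/2}=\|\mathbb EZZ^\top\|_F .$$

For a deterministic vector this is the Euclidean norm. For a standard Gaussian vector in $\mathbb R^n$ it equals $n^{1/4}$.

## 3 Algorithm and main results

We use the Composite Objective Gradient Descent-Ascent method (COGDA) of Neu and Okolo. Given $\lambda>0$, it starts at $z_1=0$ and performs the updates
$$z_{t+1}=\frac{z_t-\eta\hat F_t(z_t)}{1+\eta\varrho},\qquad \eta=\frac1{\lambda\sqrt{2T}},\qquad \varrho=4\eta\lambda^2. \tag{3}$$
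It returns $\bar z_T=(\bar x_T,\bar y_T)=\frac1T\sum_{t=1}^Tz_t$. The original analysis takes $\lambda$ to be the larger noise level, so that the regularizer cancels the squared gradient norms. We take it much smaller. We treat fixed comparators first, then adaptive ones, and finally lower bounds.

### 3.1 Fixed comparators

**Theorem 3.1.** *Suppose that the game has a saddle point $z^*$, and let $\lambda\ge\sqrt2\,\ell$. In particular, one may take $\lambda=\sqrt{2L_xL_y}$. Then, for every fixed comparator $u$, COGDA satisfies*
$$\sqrt{\mathbb E\,G(u)^2}\le\frac{21\lambda\,(1+\|z^*\|)\,\|u-z^*\|}{\sqrt T}.$$
*If $\bar b$ is the average of $T$ further independent copies of $\hat b$, then also*
$$\sqrt{\mathbb E(\bar b^\top\bar x_T-f^*)^2}\le\frac{25\lambda\,(1+\|z^*\|)^2}{\sqrt T}.$$

For a given accuracy, this reduces the number of samples by a factor of order at least $L_y/L_x$ compared with the original bound. As before, the algorithm needs no knowledge of $\|z^*\|$ or $u$. The full proof is in Appendix A.1.

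*Proof sketch.* Multiplying by an independent $\hat A$ maps a second-moment matrix $S$ to $\mathbb E\hat AS\hat A^\top$. This map and its transposed version can inflate the trace by $L_x^2$ and $L_y^2$ respectively. Both inflate the Frobenius norm by at most $\ell^2\le L_xL_y$. Hence
$$\|\hat F_t(z_t)\|_{\rm ov}^2\le2\ell^2\big(1+\|z_t\|_{\rm ov}^2\big).$$
The squared overlap norm is subadditive over martingale differences. Each step therefore inflates the potential by a factor $1+O(1/T)$, and the iterates stay bounded in this norm. Summing (3) then bounds $\|F(\bar z_T)\|_{\rm ov}$, which controls the gap through (2). ∎

The guarantee of Neu and Okolo holds even when there is no saddle point. The next result gives the improved rate in the same generality.

**Theorem 3.2.** *Let $\delta\in(0,1)$ and $\lambda\ge12\ell/\sqrt\delta$. For every game and every fixed comparator $u$, with probability at least $1-\delta$, COGDA satisfies*
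$$G(u)\le\frac{31\lambda\,(1+\|u\|^2)}{\sqrt T}.$$

The proof, in Appendix A.2, uses the regularizer in a different way from the original analysis. It produces a negative term that is quadratic in the *mean* trajectory, and this term absorbs the fluctuations of the gap.

### 3.2 Adaptive comparators

An adaptive comparator can align itself with the error, so we must now bound the Euclidean length of $F(\bar z_T)$. Growth of the iterates inside the kernel of $M$ remains harmless. What matters is how much of the larger noise falls in the row space.

**Theorem 3.3.** *Suppose that the game has a saddle point $z^*$ and that $\operatorname{rank}M\le r$. Let*
$$\lambda^2\ge2\big(L_xL_y+\min\{r\kappa^2,L_y^2\}\big).$$
*Then, for every adaptive comparator $u$, COGDA satisfies*
$$\mathbb E|G(u)|\le\frac{21\lambda\,(1+\|z^*\|)\sqrt{\mathbb E\|u-z^*\|^2}}{\sqrt T}.$$
*Moreover, $\sqrt{\mathbb E\|\bar z_T\|^2}\le4(1+\|z^*\|)\max\{1,\sqrt2L_y/\lambda\}$.*

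The proof, in Appendix A.3, uses a potential that down-weights the kernel of $M$. The algorithm does not need to know this subspace.

### 3.3 Lower bounds and minimax rates

Fix $D\ge1$ and $r\ge2$. We consider two classes of games that have a saddle point of norm at most $D$:

- $\mathcal G$ contains the games of any size with noise levels $L_x,L_y$ and $\operatorname{rank}M\le r$.
- $\mathcal G_{m,n}$, for $2\le m\le n$, contains the $m\times n$ games with noise level $\kappa$.

An algorithm is now any randomized function of $\hat A(1),\dots,\hat A(T)$, and it may know all class parameters. Let
$$\mathcal E(\lambda)=\min\big\{L_xD,\ \lambda D^2/\sqrt T\big\}.$$
The first term corresponds to the trivial output $\hat z=0$.

**Theorem 3.4.** *There is a universal constant $c_0>0$ such that the following hold for every $T\ge1$ and every algorithm.*

1. *For some game in $\mathcal G$ and some fixed $u$ with $\|u\|\le2D$, we have $G(u)\ge c_0\mathcal E(\sqrt{L_xL_y})$ with probability at least $3/16$. On some game in $\mathcal G$, any given estimator of $f^*$ errs by this amount with probability at least $3/8$.*
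2. *Suppose that $\mathbb E\|\hat y\|^2\le B^2$ on all games in $\mathcal G$ of size $1\times\lfloor L_y^2/L_x^2\rfloor$. Then $\mathbb EG(u)\ge c_0\mathcal E(L_yD/B)$ for one of these games and some fixed $u$ with $\|u\|\le2D$.*
3. *For some game in $\mathcal G$, we have $\mathbb E\max_{\|u\|\le2D}G(u)\ge c_0\mathcal E(\min\{\sqrt rL_x,L_y\})$.*
4. *For some game in $\mathcal G_{m,n}$, we have $\mathbb E\max_{\|u\|\le2D}G(u)\ge c_0\kappa\min\{D,(mn)^{1/4}D^2/\sqrt T\}$.*

The proof is in Appendix A.4. Together with the upper bounds, it gives the minimax rates for every horizon.

**Corollary 3.5.** *With infima taken over all algorithms,*
$$\inf\sup_{\mathcal G}\sup_{\|u\|\le2D}\mathbb E\max\{G(u),0\}\asymp\mathcal E\Big(\sqrt{L_xL_y}\Big),$$
$$\inf\sup_{\mathcal G}\ \mathbb E\max_{\|u\|\le2D}G(u)\asymp\mathcal E\Big(\sqrt{L_xL_y}+\min\{\sqrt rL_x,L_y\}\Big),$$
$$\inf\sup_{\mathcal G_{m,n}}\mathbb E\max_{\|u\|\le2D}G(u)\asymp\kappa\min\Big\{D,\frac{(mn)^{1/4}D^2}{\sqrt T}\Big\}.$$

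*Proof.* The lower bounds follow from Theorem 3.4, since $G(z^*)=0$ implies that the second quantity dominates the first.

For the upper bounds, the output $0$ has gap at most $2D\|h\|$, where $\|h\|\le\sqrt2\|A\|\le\sqrt2\min\{L_x,\kappa\}$. The other terms come from Theorems 3.1 and 3.3. For $\mathcal G$, take $\kappa=L_x$. For $\mathcal G_{m,n}$, take $L_x=\kappa\sqrt{m+1}$, $L_y=\kappa\sqrt{n+1}$ and $r=m$, so that $\lambda^2=6\kappa^2\sqrt{mn}$ is admissible. ∎

Part 2 of Theorem 3.4 answers the question in the introduction. A method that projects onto a ball of radius $O(D)$ cannot improve on $\mathcal E(L_y)$. On $\mathcal G_{m,n}$, it needs a factor of order $\sqrt{n/m}$ more samples than COGDA. The same part shows that COGDA attains the whole trade-off between accuracy and length when $r\le L_y/L_x$. As $\lambda$ ranges over $[2\sqrt{L_xL_y},2L_y]$, Theorem 3.3 gives length $O(DL_y/\lambda)$ and gap $O(\lambda D^2/\sqrt T)$, and no method of that length can improve on $\mathcal E(\lambda)$.

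The corollary also separates the two kinds of comparator. In the original analysis, allowing adaptive comparators costs a factor of two. For the optimal algorithms on games of large rank, it costs a factor of order $\sqrt{L_y/L_x}$.

## 4 Application to Average Reward Markov Decision Processes

Unequal noise levels arise naturally in off-policy evaluation. Consider a finite MDP with transition kernel $P$ and rewards $\mathsf r(s,a)\in[0,1]$. Let $\pi$ be a policy with a unique stationary state-action distribution $\mu^\pi$ and gain $\rho^\pi$. We observe i.i.d. transitions $(s,a,\mathsf r(s,a),s')$ with $(s,a)\sim d$ and $s'\sim P(\cdot|s,a)$.

We are given value features $\phi(s,a)$ of any dimension with $\|\phi\|\le1$, and weight features $\psi(s,a)\in\mathbb R^n$ with $\mathbb E_d\psi\psi^\top\preceq I$. Write $\phi(s',\pi)=\sum_{a'}\pi(a'|s')\phi(s',a')$. We assume that both feature maps are well specified: there are $\theta^*$ and $y^*$ such that, for all $(s,a)$,
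$$\rho^\pi=\mathsf r(s,a)+\mathbb E\big[\langle\theta^*,\phi(s',\pi)-\phi(s,a)\rangle\,\big|\,s,a\big],\qquad \mu^\pi(s,a)=d(s,a)\langle y^*,\psi(s,a)\rangle. \tag{4}$$
With $x=(\rho,\theta)$, the usual Lagrangian for this problem (cf. Liu et al., 2018; Uehara, Huang and Jiang, 2020) is
$$f(x,y)=\rho+\mathbb E\Big[\langle y,\psi(s,a)\rangle\big(\mathsf r(s,a)+\langle\theta,\phi(s',\pi)-\phi(s,a)\rangle-\rho\big)\Big].$$
Each transition gives an unbiased sample of its coefficients.

**Theorem 4.1.** *Run COGDA on this game with $\lambda=6n^{1/4}$, and let $\bar\rho_T$ be the first coordinate of $\bar x_T$. Then*
$$\sqrt{\mathbb E(\bar\rho_T-\rho^\pi)^2}\le\frac{126\,n^{1/4}\,\big(2+\|\theta^*\|+\|y^*\|\big)\|y^*\|}{\sqrt T}.$$

The proof is in Appendix B. For bounded $\theta^*$ and $y^*$, accuracy $\varepsilon$ requires $O(\sqrt n/\varepsilon^2)$ transitions, whereas tuning to the larger noise level gives $O(n/\varepsilon^2)$. The method can therefore use many more weight features than samples, without prior knowledge of the scale of the value function. We do not claim a matching lower bound within this special class of games. A similar square root appears in the lower bound of Duan, Jin and Li (2021) for Bellman error minimization.

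## 5 Discussion

Unbounded iterates are usually treated as the main obstacle in unconstrained saddle-point problems. Our results show that, under unequal noise levels, optimal methods must produce long outputs. Stability is still needed, but in a weaker norm than the Euclidean one.

Two ingredients of our analysis have clear precedents. Second-moment recursions are standard for least-squares SGD (Défossez and Bach, 2015). Tolerating a growth factor of $1+O(1/T)$ per step is a known fixed-horizon device (Domke, Gower and Garrigos, 2023). Our addition is to measure the recursion in a norm that treats a random matrix and its transpose alike.

The proofs rely on bilinearity and on the independence of each sampled matrix from the current iterate, so they do not cover general sub-bilinear objectives. We do not know whether the factor $1/\sqrt\delta$ in Theorem 3.2 is necessary. Finally, our lower bounds are worst-case over noise distributions with given levels. Determining the minimax rate for each individual noise covariance remains open.

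## A Proof of results in Section 3

We use the lemmas of Appendix C. Throughout, $\gamma=\eta\varrho=2/T$ and $\zeta_t=\hat F_t(z_t)-F(z_t)$, so that
$$(1+\gamma)z_{t+1}=z_t-\eta F(z_t)-\eta\zeta_t. \tag{5}$$
By induction, the iterates are square-integrable. The $\zeta_t$ are martingale differences with $\mathbb E\zeta_t\zeta_t^\top\preceq\mathbb E\hat F_t(z_t)\hat F_t(z_t)^\top$. Skew-symmetry gives $\|I-\eta J\|^2=1+\eta^2\|M\|^2$.

### A.1 Complete proof of Theorem 3.1

Let $R=1+\|z^*\|$. By Lemmas C.1(d) and C.2, the overlap norm satisfies both conditions of Lemma C.3. Hence
$$\|F(\bar z_T)\|_{\rm ov}\le21\lambda R/\sqrt T,\qquad \|\bar z_T\|_{\rm ov}\le4R.$$
The first claim follows from (2) and Lemma C.1(d).

For the second, write $\bar b^\top\bar x_T-f^*=G(x^*,0)+(\bar b-b)^\top\bar x_T$. The first term has root mean square at most $21\lambda R^2/\sqrt T$. By independence and Lemma C.2,
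$$\mathbb E\big((\bar b-b)^\top\bar x_T\big)^2=\frac1T\big\langle\operatorname{Cov}\hat b,\ \mathbb E\bar x_T\bar x_T^\top\big\rangle\le\frac{\|\hat b\|_{\rm ov}^2\|\bar x_T\|_{\rm ov}^2}{T}\le\frac{16\ell^2R^2}{T}.$$
The triangle inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Put $\varepsilon=\eta\lambda^2=\lambda/\sqrt{2T}$, so that $\gamma/\eta=4\varepsilon$ and $1/(\eta T)=2\varepsilon$. Define
$$Q=\frac{I-\eta J}{1+\gamma},\qquad S_k=\frac{\eta}{1+\gamma}\sum_{j=0}^{k-1}Q^j,\qquad p_k=\mathbb Ez_{k+1}=-S_kh,\qquad H^2=\frac1T\sum_{k=1}^T\|p_k\|^2 .$$
Since $\|M\|\le\ell\le\lambda$, we have $\|Q\|\le1$. The matrices $S_k$ are polynomials in $J$, so they are normal.

**The mean trajectory.** For $k\ge j$ we have $p_k-p_j=Q^jp_{k-j}$. Therefore $\|p_k\|\le\|p_j\|+\|p_{|k-j|}\|$ for all $0\le j,k\le T$. Average over $j=1,\dots,T$. Each value of $|k-j|$ occurs at most twice and $p_0=0$, so
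$$\max_{k\le T}\|p_k\|\le3H. \tag{6}$$

**The mean of the gap.** Taking expectations in (5) gives $(1+\gamma)p_k=p_{k-1}-\eta F(p_{k-1})$. For deterministic $p$ we have $\langle F(p),p\rangle=\langle h,p\rangle$, and Lemmas C.1 and C.2 give $\|F(p)\|^2\le\lambda^2(1+\|p\|^2)$. Taking squared norms,
$$(1+2\gamma)\|p_k\|^2\le\|p_{k-1}\|^2-2\eta\langle h,p_{k-1}\rangle+\eta^2\lambda^2(1+\|p_{k-1}\|^2).$$
Summing over $k=1,\dots,T$ and dividing by $2\eta T$ yields
$$\langle h,\mathbb E\bar z_T\rangle\le-4\varepsilon H^2+\tfrac\varepsilon2(1+H^2).$$
Summing the recursion itself gives $\eta TF(\mathbb E\bar z_T)=-p_T-\gamma\sum_{k=1}^Tp_k$, which has norm at most $5H$. By (1),
$$\mathbb EG(u)\le\varepsilon\big(-\tfrac72H^2+\tfrac12+10H\|u\|\big). \tag{7}$$

**The size of the noise.** Let $d_t=z_t-\mathbb Ez_t$ and $\sigma^2=\max_{t\le T}\|\zeta_t\|_{\rm ov}^2$. We have $d_1=0$ and $d_{t+1}=Qd_t-\frac{\eta}{1+\gamma}\zeta_t$. Lemma C.1 and (6) give
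$$\|z_t\|_{\rm ov}^2\le\|d_t\|_{\rm ov}^2+\|p_{t-1}\|^2\le\eta^2T\sigma^2+9H^2.$$
By Lemma C.2, $\sigma^2\le(\ell^2/\lambda^2)\sigma^2+2\ell^2(9H^2+1)$. Since $\ell^2/\lambda^2\le1/2$, it follows that $\sigma\le2\ell(3H+1)$.

**The variance of the gap.** Unrolling the recursion for $d_t$ and using (1),
$$G(u)-\mathbb EG(u)=-\frac1T\sum_{t=1}^T\big\langle S_{T-t}^\top F(u),\zeta_t\big\rangle .$$
The identity $S_kJ=I-Q^k-\frac{\gamma}{1+\gamma}\sum_{j<k}Q^j$ shows that $\|S_kJ\|\le2+\gamma T=4$ for $k\le T$. By normality and (6),
$$\|S_k^\top F(u)\|=\|S_kJu-p_k\|\le4\|u\|+3H.$$
The summands are uncorrelated, so the standard deviation of $G(u)$ is at most $2\ell(3H+1)(3H+4\|u\|)/\sqrt T$. Our choice of $\lambda$ ensures that $2\ell/\sqrt{\delta T}\le\varepsilon/4$. By Chebyshev's inequality and (7), with probability at least $1-\delta$,
$$\frac{G(u)}{\varepsilon}\le\big(-H^2+13H\|u\|\big)+\big(-\tfrac14H^2+\tfrac34H\big)+\|u\|+\tfrac12\le43(1+\|u\|^2).$$
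The last step maximizes each bracket over $H$. Since $43/\sqrt2\le31$, the claim follows. ∎

### A.3 Proof of Theorem 3.3

Let $\Pi$ be the orthogonal projection onto the row space of $M$. Set
$$\omega=\min\Big\{1,\frac{\lambda^2}{2L_y^2}\Big\},\qquad W=\begin{pmatrix}I&0\\0&\Pi+\omega(I-\Pi)\end{pmatrix},\qquad K^2=\min\{r\kappa^2,L_y^2\}.$$
We apply Lemma C.3 with $\mathcal W=\{W\}$.

Since $WJ=JW=J$, the matrix $W^{1/2}$ commutes with $I-\eta J$. Together with $\|M\|\le L_x\le\lambda$, this gives condition (S1).

For (S2), summing over an orthonormal basis of the row space shows that $\mathbb E\|\Pi\tilde g_y\|^2\le K^2(1+\|x\|^2)$. Hence, for deterministic $z$,
$$\mathbb E\,\hat F(z)^\top W\hat F(z)\le L_x^2(1+\|y\|^2)+(\omega L_y^2+K^2)(1+\|x\|^2).$$
The assumption on $\lambda$ gives
$$L_x^2+K^2\le\lambda^2/2,\qquad \omega L_y^2\le\lambda^2/2,\qquad L_x^2\le\omega\lambda^2.$$
The last inequality uses $\lambda^4\ge4L_x^2L_y^2$ when $\omega<1$. The bound above is therefore at most $\lambda^2(1+\|x\|^2+\omega\|y\|^2)\le\lambda^2(1+z^\top Wz)$. Conditioning on $Z$ proves (S2).

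The vector $F(\bar z_T)=J(\bar z_T-z^*)$ is fixed by $W$. Lemma C.3 thus gives
$$\sqrt{\mathbb E\|F(\bar z_T)\|^2}\le21\lambda(1+\|z^*\|)/\sqrt T.$$
The gap bound follows from (2) and Cauchy–Schwarz. The length bound follows from Lemma C.3 and $W\succeq\omega I$. ∎

### A.4 Proof of Theorem 3.4

In every construction, the noise consists of independent $\mathcal N(0,\nu^2)$ variables added to specified entries of $M$. The sample mean is then a sufficient statistic, and we rescale it by $\sqrt T/\nu$ so that its noise has unit variance. We draw the game from a prior and bound the average error, using the standard methods of Le Cam and Assouad.

**A family of hard games.** Let $\Delta=D/2$. For $\alpha>0$, a unit vector $w\in\mathbb R^p$, and a matrix $V\in\mathbb R^{p\times k}$ with $p\le k$, set
$$M=\alpha\begin{pmatrix}1&w^\top V\\0&V\end{pmatrix},\qquad c=\alpha\Delta e_1,\qquad x^*=\Delta(1,-w). \tag{8}$$
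Then $M^\top x^*=c$. Unless stated otherwise, $b=0$ and $y^*=0$.

Call $V$ *good* if its $p$ singular values lie in $[1/2,3/2]$. For good $V$ and $\hat x=(\hat x_0,\hat x')$,
$$\|F(\hat z)\|^2\ge\|M^\top\hat x-c\|^2\ge\alpha^2\Big((\hat x_0-\Delta)^2+\tfrac14\|\hat x_0w+\hat x'\|^2\Big)\ge\frac{\alpha^2}5\|\Delta w+\hat x'\|^2.$$
Suppose also that $w\in\{\pm p^{-1/2}\}^p$, and guess the sign of $w_i$ by that of $-\hat x_i'$, breaking ties arbitrarily. Since $\|\cdot\|\ge\|\cdot\|_1/\sqrt p$, we get $\|F(\hat z)\|\ge\frac{\alpha\Delta}3\cdot(\text{fraction of wrong guesses})$. The ball $\|u\|\le2D$ contains the ball of radius $D$ around $z^*$, so (2) gives
$$\max_{\|u\|\le2D}G(u)\ge D\|F(\hat z)\|\ge\frac{\alpha D^2}6\cdot(\text{fraction of wrong guesses}). \tag{9}$$

**Membership in the class.** In Parts 1–3 we take $\nu=L_x/2$ and $\alpha\le L_x/(6D)$. Each of these games has $\|A\|\le4\alpha D$, and so $\|A\|^2\le L_x^2/2$. The noise occupies at most two rows and $k\le L_y^2/L_x^2$ columns. It adds at most $2\nu^2=L_x^2/2$ to $\mathbb E\|\hat Aq\|^2$, and at most $k\nu^2\le L_y^2/4$ to $\mathbb E\|\hat A^\top p\|^2$, for unit vectors in Definition 2.1. The required noise levels therefore hold.

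In all parts we write $\beta=\alpha\sqrt T/(\nu\sqrt k)$.

**Part 1.** Let $k=\lfloor L_y^2/L_x^2\rfloor\ge L_y^2/(2L_x^2)$ and
$$\alpha=\min\Big\{\frac{L_x}{6D},\frac{\sqrt{L_xL_y}}{8\sqrt T}\Big\}.$$
In (8), take $p=1$, $w$ uniform in $\{\pm1\}$, and $V=v^\top$ with $v$ independent and uniform in $\{\pm k^{-1/2}\}^k$. Put noise on both rows of the last $k$ columns. Take $b=-\alpha\Delta(0,1)$ and $y^*=\Delta(-w,v)$. Then $My^*+b=0$, $\|z^*\|=D$, and $f^*=w\alpha\Delta^2$.

Given $w$, the observed columns are independent and distributed as $\beta\epsilon_j(w,1)+\mathcal N(0,I_2)$, with uniform signs $\epsilon_j$. Let $\mathbb P_w$ be their joint law and $\mathbb P_0$ the law of pure noise. The second-moment formula for Gaussian mixtures gives
$$1+\chi^2(\mathbb P_w\|\mathbb P_0)=\cosh(2\beta^2)^k\le e^{2k\beta^4},\qquad 2k\beta^4\le\frac{64\alpha^4T^2}{L_x^2L_y^2}\le\frac1{64}.$$
Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ twice, we obtain $\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\le1/4$. Every guess of $w$ is therefore wrong with probability at least $3/8$. Hence every estimator of $f^*$ errs by at least $\alpha\Delta^2$ with this probability.

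Apply this to the estimator $b^\top\hat x$. By (2), $b^\top\hat x-f^*=G(x^*,0)=-G(x^*,2y^*)$. Both comparators have norm at most $2D$. On some game, one of them has gap at least $\alpha D^2/4$ with probability at least $3/16$.

**Part 2.** Take $k$ and $v$ as in Part 1, and let
$$M=\alpha v^\top,\qquad b=-\alpha D,\qquad c=0,\qquad \alpha=\min\Big\{\frac{L_x}{6D},\frac{L_yD}{6B\sqrt T}\Big\},$$
with noise on all entries of $M$. A saddle point is $(0,Dv)$. At $u=(D,Dv)$, the gap is $G(u)=\alpha D(D-\langle v,\hat y\rangle)$.

We observe $X_j=\beta\epsilon_j+g_j$, where $\epsilon_j=\sqrt k\,v_j$ and $g_j$ is standard Gaussian. The posterior mean of $\epsilon_j$ is $\tanh(\beta X_j)$. Since $\tanh$ is odd and 1-Lipschitz,
$$\mathbb E\tanh^2(\beta X_j)=\mathbb E[\epsilon_j\tanh(\beta X_j)]=\mathbb E\tanh(\beta^2+\beta g_j)\le\beta^2 .$$
By Cauchy–Schwarz, $\mathbb E\langle v,\hat y\rangle=\mathbb E\langle\mathbb E[v|X],\hat y\rangle\le\beta B$. As $\nu\sqrt k\ge L_y/(2\sqrt2)$, we have $\beta B\le D/2$. Thus $\mathbb EG(u)\ge\alpha D^2/2$.

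**Part 3.** Let $p=k=\min\{r-1,\lfloor L_y^2/L_x^2\rfloor\}$, which is at least $\frac12\min\{r,L_y^2/L_x^2\}$. In (8), take $V=I$, $w$ uniform in $\{\pm k^{-1/2}\}^k$, and
$$\alpha=\min\Big\{\frac{L_x}{6D},\frac{L_x\sqrt k}{4\sqrt T}\Big\}.$$
The rank is $k+1\le r$. Put noise only on the last $k$ entries of the first row.

The observations are independent with laws $\mathcal N(\beta\operatorname{sign}w_i,1)$, where $\beta\le1/2$. Each sign is guessed wrongly with probability at least $\mathbb P(\mathcal N(0,1)>1/2)>0.3$. By (9), the expected maximal gap is at least $\alpha D^2/20$.

**Part 4.** We pad smaller games with zeros to reach size $m\times n$. If $n\le128$, use Part 3 with $L_x=L_y=\kappa$ and $r=2$.

Otherwise, let $k=n-1$ and $p=\min\{m-1,\lfloor k/16\rfloor\}$, so that $kp\asymp mn$. Let $\nu=\kappa/2$ and
$$\alpha=\min\Big\{\frac\kappa{6D},\frac{\nu(kp)^{1/4}}{3\sqrt T}\Big\}.$$
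In (8), draw $w$ uniformly from $\{\pm p^{-1/2}\}^p$, and independently draw $V$ with i.i.d. $\mathcal N(0,1/k)$ entries. Put noise on all entries of the last $k$ columns. For good $V$, the game belongs to $\mathcal G_{m,n}$ because $\|A\|^2+\nu^2\le(4\alpha D)^2+\nu^2\le\kappa^2$.

By Davidson and Szarek (2001, Theorem II.13), all singular values of $V$ are within $\sqrt{p/k}+t$ of $1$ with probability at least $1-2e^{-kt^2/2}$. Taking $t=1/4$, the matrix $V$ fails to be good with probability at most $2e^{-4}<1/24$.

Given $w$, and after averaging over $V$, the $k$ observed columns are i.i.d. $\mathcal N(0,\Sigma_w)$ with
$$\Sigma_w=I+\beta^2\begin{pmatrix}1&w^\top\\w&I\end{pmatrix}\succeq I.$$
For $\Sigma,\Sigma'\succeq I$, the symmetrized Kullback–Leibler divergence of the two centered Gaussians is
$$\tfrac12\operatorname{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big)\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$
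If $w$ and $w'$ differ in one sign, then $\|\Sigma_w-\Sigma_{w'}\|_F^2=8\beta^4/p$. The divergence between the two data laws is thus at most $4k\beta^4/p\le4/81$. By Pinsker's inequality, their total variation distance is below $1/4$.

Each sign is therefore guessed wrongly with probability at least $3/8$. The probability that it is guessed wrongly and $V$ is good is at least $3/8-1/24=1/3$. By (9), some game with good $V$ has expected maximal gap at least $\alpha D^2/18$. ∎

## B The proof of Theorem 4.1

Let $\xi=(-1,\ \phi(s',\pi)-\phi(s,a),\ \mathsf r(s,a))$, so that $\|\xi\|^2\le6$. The sampled coefficient matrix is
$$\hat A=\xi\,(\psi(s,a),0)^\top+e_1e_{n+1}^\top .$$
Since $\mathbb E\psi\psi^\top\preceq I$ and $\mathbb E\|\psi\|^2\le n$, Minkowski's inequality allows us to take $L_x=\sqrt6+1\le4$ and $L_y=\sqrt{6n}+1\le4\sqrt n$. Hence $\lambda=6n^{1/4}\ge\sqrt{2L_xL_y}$.

Put $x^*=(\rho^\pi,\theta^*)$. The first equation in (4) gives $\nabla_yf(x^*,y^*)=0$. The second equation and the stationarity of $\mu^\pi$ give
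$$\nabla_xf(x^*,y^*)=e_1+\mathbb E_{\mu^\pi}\big(-1,\ \phi(s',\pi)-\phi(s,a)\big)=0.$$
So $z^*=(x^*,y^*)$ is a saddle point, and $\|z^*\|\le1+\|\theta^*\|+\|y^*\|$. Since $b=e_1$, equation (2) gives $G(x^*,0)=\bar\rho_T-\rho^\pi$. The result is Theorem 3.1 at $u=(x^*,0)$. ∎

## C Auxiliary Lemmas

Let $\mathcal W$ be a nonempty set of symmetric matrices with $0\preceq W\preceq I$. For a square-integrable random vector $Z$, define
$$\|Z\|_{\mathcal W}^2=\sup_{W\in\mathcal W}\mathbb E\,Z^\top WZ.$$
This is a seminorm, being a supremum of seminorms. The overlap norm is the case $\mathcal W=\{W\succeq0:\|W\|_F\le1\}$.

**Lemma C.1.** *The following properties hold.*

- *(a) For deterministic $z$, $\|z\|_{\mathcal W}\le\|z\|$.*
- *(b) If $\mathbb EXX^\top\preceq\mathbb EYY^\top$, then $\|X\|_{\mathcal W}\le\|Y\|_{\mathcal W}$.*
- *(c) If $\mathbb EXY^\top=0$, then $\|X+Y\|_{\mathcal W}^2\le\|X\|_{\mathcal W}^2+\|Y\|_{\mathcal W}^2$.*
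- *(d) For a deterministic matrix $C$, $\|CZ\|_{\rm ov}\le\|C\|\|Z\|_{\rm ov}$. In particular, $\mathbb E\langle w,Z\rangle^2\le\|w\|^2\|Z\|_{\rm ov}^2$ for deterministic $w$, and $\|\mathbb EZ\|\le\|Z\|_{\rm ov}$.*
- *(e) For any jointly distributed $X$ and $Y$, $\|(X,Y)\|_{\rm ov}^2\le\|X\|_{\rm ov}^2+\|Y\|_{\rm ov}^2$.*

*Proof.* Properties (a)–(c) hold for each $W$ and survive taking the supremum. Property (d) follows from $\|CSC^\top\|_F\le\|C\|^2\|S\|_F$. Property (e) is the triangle inequality in $L^2$ for $\langle X,X'\rangle+\langle Y,Y'\rangle$, where $(X',Y')$ is an independent copy. ∎

**Lemma C.2.** *We have $\max\{\|M\|,\|\hat b\|_{\rm ov}\}\le\ell\le\sqrt{L_xL_y}$. For every square-integrable $Z$ independent of $\hat A$,*
$$\|\hat F(Z)\|_{\rm ov}^2\le2\ell^2\big(1+\|Z\|_{\rm ov}^2\big).$$

*Proof.* The matrix $\mathbb E[\hat A\otimes\hat A]$ represents the map $S\mapsto\mathbb E\hat AS\hat A^\top$, whose adjoint is $S\mapsto\mathbb E\hat A^\top S\hat A$. Both maps have norm $\ell^2$ with respect to the Frobenius norm.

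To bound $\ell$ we use the Schur test. Take singular value decompositions $C=\sum_i\tau_ip_ip_i'^\top$ and $S=\sum_j\sigma_jq_jq_j'^\top$. By Cauchy–Schwarz,
$$\begin{aligned}\langle C,\mathbb E\hat AS\hat A^\top\rangle&=\sum_{i,j}\tau_i\sigma_j\,\mathbb E\big[(p_i^\top\hat Aq_j)(p_i'^\top\hat Aq_j')\big]\\&\le\Big(\sum_i\tau_i^2\,\mathbb E\|\hat A^\top p_i\|^2\Big)^{1/2}\Big(\sum_j\sigma_j^2\,\mathbb E\|\hat Aq_j'\|^2\Big)^{1/2}\le L_xL_y\|C\|_F\|S\|_F .\end{aligned}$$
Hence $\ell^2\le L_xL_y$.

Let $U$ be independent of $\hat A$ and of the appropriate dimension. Applying the two maps to $\mathbb EUU^\top$ gives $\|\hat AU\|_{\rm ov}\le\ell\|U\|_{\rm ov}$ and $\|\hat A^\top U\|_{\rm ov}\le\ell\|U\|_{\rm ov}$. Taking $U$ deterministic and using Lemma C.1(d) bounds $\|M\|$ and $\|\hat b\|_{\rm ov}$.

Finally, for $Z=(X,Y)$, the two blocks of $\hat F(Z)$ are subvectors of $\hat A(Y,1)$ and $-\hat A^\top(X,1)$. Lemma C.1(d) and (e) give
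$$\|\hat F(Z)\|_{\rm ov}^2\le\ell^2\big(\|X\|_{\rm ov}^2+\|Y\|_{\rm ov}^2+2\big)\le2\ell^2\big(1+\|Z\|_{\rm ov}^2\big).\qquad∎$$

**Lemma C.3.** *Suppose that the game has a saddle point $z^*$, and let $R=1+\|z^*\|$. Suppose that, for every square-integrable $Z$ independent of $\hat A$,*
$$\|(I-\eta J)Z\|_{\mathcal W}^2\le(1+\eta^2\lambda^2)\|Z\|_{\mathcal W}^2, \tag{S1}$$
$$\|\hat F(Z)\|_{\mathcal W}^2\le\lambda^2\big(1+\|Z\|_{\mathcal W}^2\big). \tag{S2}$$
*Then COGDA satisfies $\|\bar z_T\|_{\mathcal W}\le4R$ and $\|F(\bar z_T)\|_{\mathcal W}\le21\lambda R/\sqrt T$.*

*Proof.* Let $a_t=\|z_t-z^*\|_{\mathcal W}$. By (S2) and Lemma C.1(a) and (b), $\|\zeta_t\|_{\mathcal W}\le\lambda(a_t+R)$. Equation (5) can be written as
$$z_{t+1}-z^*=\frac1{1+\gamma}\Big[(I-\eta J)(z_t-z^*)-\eta\zeta_t\Big]+\frac\gamma{1+\gamma}(-z^*).$$
This is a convex combination, and the two terms in the bracket have zero cross moment. Since $\eta^2\lambda^2=1/(2T)$,
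$$a_{t+1}^2\le\max\Big\{R^2,\ \Big(1+\frac1{2T}\Big)a_t^2+\frac{(a_t+R)^2}{2T}\Big\}.$$
Using $(a_t+R)^2\le2a_t^2+2R^2$, we get
$$a_{t+1}^2+\tfrac23R^2\le\max\Big\{\tfrac53R^2,\ \Big(1+\frac3{2T}\Big)\big(a_t^2+\tfrac23R^2\big)\Big\}.$$
As $a_1\le R$, it follows that $a_t^2\le\frac53e^{3/2}R^2\le9R^2$ for $t\le T+1$. Therefore $\|z_t\|_{\mathcal W}\le4R$ and $\|\zeta_t\|_{\mathcal W}\le4\lambda R$, and the first claim follows by averaging.

For the second claim, sum (5) over $t$ and use that $F$ is affine:
$$F(\bar z_T)=-\frac1{\eta T}\Big(z_{T+1}+\gamma\sum_{t=1}^Tz_{t+1}\Big)-\frac1T\sum_{t=1}^T\zeta_t .$$
We have $\gamma T=2$ and $1/(\eta T)=\sqrt2\lambda/\sqrt T$. Applying the triangle inequality to the first term and Lemma C.1(c) to the second,
$$\|F(\bar z_T)\|_{\mathcal W}\le\frac{(12\sqrt2+4)\lambda R}{\sqrt T}\le\frac{21\lambda R}{\sqrt T}.\qquad∎$$
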